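\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{expl}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\xm}{x_{\textnormal{min}}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatorname{argmin}}

\subjclass[2020]{90C25, 90C60, 65K05}
\keywords{Lower bound, proximal gradient method, silver step sizes, telescopic sequence, TEPROG}

\begin{document}
\title[The Cost of Telescoping]{The Cost of Telescoping: Optimal Step Sizes for the Proximal Gradient Method on Growing Sets}
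\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The telescopic proximal gradient method performs its steps over an increasing sequence of convex sets. On a fixed set, a good choice of step sizes improves the rate of convergence from $n^{-1}$ to $n^{-p}$, where $p=\log_2(1+\sqrt2)$. We ask how much of this improvement survives when the set grows. Suppose that the $i$-th of $m$ sets is used for $n_i$ iterations. If $(n_i)$ is monotone, we prove that the best worst-case error over all predetermined step sizes is $1/\sum_i n_i^p$, up to absolute constants. Thus $m$ stages of equal length cost a factor $m^{p-1}$, and no acceleration is possible if the set may grow at every iteration. The lower bound holds even when the sets are subspaces, the first of them contains a minimizer, and the enlargement times are known in advance. For arbitrary $(n_i)$ we determine the optimal error up to a factor $(\log\log m)^5$ by means of a packing problem on an interval. It depends on the order of the stages: rearranging them can change it by a factor $\log n$.
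\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}
\subsection{Background}
The proximal gradient method minimizes a sum $F=f+g$ of two convex functions, the first of which is smooth. Its classical analysis requires $f'$ to be globally Lipschitz continuous. Reem, Reich and De Pierro \cite{RRD} removed this requirement by performing the steps over an increasing (``telescopic'') sequence of convex sets, on each of which $f'$ is Lipschitz continuous. They called the resulting method TEPROG. According to their estimate \cite[Theorem 6.1]{RRD}, once the current set contains a minimizer, later enlargements matter only through the Lipschitz and strong convexity constants. If these constants do not deteriorate, then the error after $n$ iterations is $O(1/n)$, however often the set grows. In this sense enlargements appear to be free.

On a fixed set, however, $1/n$ is not the best rate. The silver step sizes of Altschuler and Parrilo \cite{AP}, which mix short steps with occasional long ones, give the rate $n^{-p}$, where $p=\log_2(1+\sqrt2)\approx1.2716$. Bok and Altschuler \cite{BA} extended this to the proximal gradient method, and Jeong and Hong \cite{JH} showed that no predetermined step sizes do better.

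This suggests the following question. \emph{What is the best rate that step sizes can give TEPROG when the set is enlarged at prescribed times?} One may restart the silver schedule after each enlargement, but this forfeits its longest steps. It is not evident that anything has to be forfeited, since the objective function does not change, and a minimizer and all the earlier iterates remain feasible.

\subsection{Contributions}
We answer this question in Hilbert spaces. Suppose that there are $m$ sets and that the $i$-th set is used during a stage of $n_i$ iterations.

If the stage lengths are monotone, then restarting is optimal up to an absolute constant: the best worst-case error is of order $1/\sum_i n_i^p$ (Corollary \ref{cor:Monotone}). For stages of equal length this is $m^{p-1}n^{-p}$. In particular, when the set may grow at every iteration, no predetermined step sizes improve the rate $O(1/n)$ of \cite{RRD}.

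For general stage lengths restarting is not optimal. A stage can support an additional long step when it is surrounded by enough shorter stages. We measure this effect by the value $V$ of a packing problem, construct step sizes with error $O(1/V)$, and show that this is optimal up to a factor $(\log\log m)^5$ (Corollary \ref{cor:General}). We have not been able to remove this last factor. The gain over restarting can be of order $\log n$ (Example \ref{ex:Ruler}).

The main tool is Proposition \ref{prop:Relay}. It uses the enlargements to join arbitrary strongly convex examples, chosen separately for different stages, into one convex problem. The resulting objective is a sum of functions of disjoint groups of variables, which interact only through the telescopic sequence.

\subsection{Paper layout}
Section \ref{sec:Comparison} discusses earlier work and Section \ref{sec:Model} describes a simple instance of the question. Sections \ref{sec:Notation} and \ref{sec:Method} contain the notation and the method. The results are stated in Section \ref{sec:Results}, illustrated in Section \ref{sec:Examples} and proved in Section \ref{sec:Proofs}. Section \ref{sec:Conclusions} lists what remains open, and two elementary verifications are deferred to Section \ref{sec:Appendix}.

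\section{Further Comparison to the Literature}\label{sec:Comparison}
The setting of \cite{RRD} is wider than ours, since it allows Bregman divergences in reflexive Banach spaces. Its step sizes, on the other hand, are nonincreasing and satisfy a descent condition, and lower bounds are not considered there. All the works on acceleration by step sizes that we know of keep the feasible set fixed.

The upper bounds in \cite{AP,BA} are proved by recursively gluing two schedules with a step between them. Grimmer, Shu and Wang \cite{GSW} and Zhang and Jiang \cite{ZJ} developed general rules for such compositions. Our Lemma \ref{lem:Silver} is a proximal version of the kind of inequality that these rules propagate. The rate it gives is known from \cite{BA}. We include a proof because we need the inequality at every comparison point, and not only at a minimizer. The new ingredient of our upper bound is Lemma \ref{lem:Join}(ii), in which a long step is compensated by iterations performed over other sets.

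Lower bounds for predetermined step sizes were obtained by Ma and Chen \cite{MC}, by Jung, Cho and Yun (see the account in \cite[Section 2.2]{YL}), by Ye and Liu \cite{YL}, and, in sharp form, by Jeong and Hong \cite{JH}. They apply to TEPROG if all the sets are taken to be equal, and the best of them gives $\Omega(n^{-p})$ whatever the stage lengths are. Our bound exceeds this by a factor which can be of order $n^{p-1}$.

We use these works in three ways. First, our treatment of a single stage rests on a theorem from the preprint \cite{JH}, quoted below as Theorem \ref{thm:JH}. Second, the idea of passing a displacement along a chain of new coordinates at selected times is due to \cite{MC}, and the use of one-sided Huber functions in such a chain is due to Jung, Cho and Yun. The links of those chains are specially designed so as not to interfere with each other. Our links are arbitrary, and the sets keep them apart. Third, the device of selecting the largest terms first and averaging over all thresholds is taken from \cite{JH}. We apply it to stages instead of steps.

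\section{A Model Problem}\label{sec:Model}
Let $f:\R^d\to\R$ be convex with a Lipschitz continuous gradient, and let $d_1\le\dots\le d_m\le d$. During the $i$-th stage we apply gradient descent to the first $d_i$ coordinates and keep the others equal to zero. This is TEPROG with $g=0$ and with the sets $\R^{d_i}\times\{0\}$, and it describes any procedure which releases the variables of a problem gradually. Suppose that $f$ has a global minimizer in $\R^{d_1}\times\{0\}$. If no further variable were released, then $n$ steps could achieve an error $O(n^{-p})$. Our lower bounds are proved for problems of exactly this form, up to an orthogonal change of coordinates. Hence releasing variables that are not needed suffices to destroy the acceleration.

\section{Notation and Definitions}\label{sec:Notation}
\subsection{Basic notation}
Let $\rho:=1+\sqrt2$ and $p:=\log_2\rho$, so that $\rho^2=2\rho+1$. We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$, and $A\asymp B$ if $A\lesssim B\lesssim A$. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz continuous on the whole space. A \emph{schedule} is a finite list of positive step sizes, and its \emph{mass} is their sum.

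\subsection{Stages and packings}
Let $\bn=(n_1,\dots,n_m)\in\N^m$ and $n:=\sum_i n_i$. We divide the iterations $1,\dots,n$ into $m$ consecutive \emph{stages} of lengths $n_1,\dots,n_m$, and put
\[
a_i:=n_i^p,\qquad W:=\sum_{i=1}^m a_i .
\]

\begin{defin}
A \emph{packing} is a family of points $\theta_i\in[0,1]$ and radii $r_i\in[0,1]$, $1\le i\le m$, such that
\begin{equation}\label{eq:Packing}
\min\{r_i,r_j\}\le\theta_j-\theta_i\qquad\text{whenever } i<j.
\end{equation}
For $q\in[9/19,1/2]$ we define
\[
V_q:=\max\Bigl(\sum_{i=1}^m a_i^q\,r_i^{1-q}\Bigr)^{1/q},\qquad V:=V_{1/2}=\max\Bigl(\sum_{i=1}^m\sqrt{a_ir_i}\Bigr)^2,
\]
where the maxima are taken over the compact set of all packings.
\end{defin}

\subsection{Two known results}
Markov's inequality \cite[Section 5.1]{BE} says that a real polynomial $P$ of degree at most $d$ satisfies
\begin{equation}\label{eq:Markov}
\max_{[0,\Lambda]}|P'|\le \frac{2d^2}{\Lambda}\max_{[0,\Lambda]}|P|,\qquad \Lambda>0.
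\end{equation}

\begin{thm}[Jeong and Hong {\cite[Theorem 2.2]{JH}}]\label{thm:JH}
There is an absolute constant $c_0$ with the following property. Let $\kappa>1$, $N\in\N$ and $h\in\R^N$. Suppose that the iteration $y_k=y_{k-1}-h_k\phi'(y_{k-1})$ satisfies
\begin{equation}\label{eq:Contractive}
\sup\frac{\|y_N-y_*\|^2}{\|y_0-y_*\|^2}<1,
\end{equation}
where the supremum is over all $d\in\N$, all $1$-smooth and $(1/\kappa)$-strongly convex $\phi:\R^d\to\R$ with minimizer $y_*$, and all $y_0\ne y_*$. Then $\#\{k:h_k\ge t\}\le c_0Nt^{-1/p}$ for every $t\in\,]0,\kappa]$.
\end{thm}

Integration over $t$ shows that a schedule which satisfies \eqref{eq:Contractive} also satisfies
\begin{equation}\label{eq:JH}
\sum_{k=1}^N\min\{h_k,\kappa\}\le c_1N\kappa^{1-1/p}
\end{equation}
for an absolute constant $c_1\ge1$.

\section{TEPROG with a Prescribed Schedule}\label{sec:Method}
Let $X$ be a real Hilbert space. Let $f:X\to\R$ be convex and G\^ateaux differentiable, let $g:X\to\,]-\infty,\infty]$ be convex and lower semicontinuous, and let $F:=f+g$. We wish to minimize $F$ over a closed and convex set $C$.

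\begin{assumption}\label{as:Sets}
The sets $S_1\subseteq\dots\subseteq S_m\subseteq C$ are closed and convex, and $F$ attains a finite minimum over $C$ at some $\xm\in S_1$.
\end{assumption}

\begin{assumption}\label{as:Smooth}
There is $L>0$ such that
\begin{equation}\label{eq:Smooth}
f(x)\ge f(z)+\langle f'(z),x-z\rangle+\frac1{2L}\|f'(x)-f'(z)\|^2,\qquad x,z\in S_m.
\end{equation}
\end{assumption}

\begin{remark}\label{rem:Local}
Inequality \eqref{eq:Smooth} holds if $f'$ is $L$-Lipschitz continuous on the set of points whose distance from $S_m$ is at most the diameter of $S_m$ (see Section \ref{sec:Appendix}). Thus, for bounded sets, no global Lipschitz condition is needed. The inequality is somewhat stronger than $L$-Lipschitz continuity on $S_m$ alone \cite{Drori}.
\end{remark}

\begin{alg}\label{alg:Main}\ \\
{\bf Input:} the stage lengths $\bn$ and a schedule $h=(h_1,\dots,h_n)$.\\
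{\bf Initialization:} a point $x_0\in S_1$.\\
{\bf Step $k$, $1\le k\le n$:} if $k$ belongs to stage $i$, let
\[
x_k:=\argmin_{x\in S_i}\Bigl\{\langle f'(x_{k-1}),x\rangle+g(x)+\frac{L}{2h_k}\|x-x_{k-1}\|^2\Bigr\}.
\]
\end{alg}

This is the iteration of \cite{RRD} for the Bregman function $\frac12\|\cdot\|^2$, with the restrictions on the step sizes removed and with the sets indexed by stages. We define
\[
\cR(h):=\sup\frac{F(x_n)-F(\xm)}{L\|x_0-\xm\|^2},\qquad \cE(\bn):=\inf_{h}\cR(h),
\]
where the supremum is over all data satisfying Assumptions \ref{as:Sets} and \ref{as:Smooth} and all $x_0\in S_1\setminus\{\xm\}$. Thus the schedule may depend on all the enlargement times, but not on the functions or on the sets.

\section{The Main Theorem and Several Corollaries}\label{sec:Results}

\begin{thm}\label{thm:Main}
There is an absolute constant $c>0$ such that for all $\bn$ and all $q\in[9/19,1/2[$,
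\begin{equation}\label{eq:Main}
\frac{c\,(1-2q)^5}{V_q}\le\cE(\bn)\le\frac{200}{V}.
\end{equation}
The lower bound remains true if the supremum defining $\cR(h)$ is restricted to problems in which $C=X$ is finite-dimensional, $g=0$, $f$ is $L$-smooth, and every $S_i$ is a linear subspace.
\end{thm}

\begin{cor}\label{cor:Monotone}
If $n_1,\dots,n_m$ is nondecreasing or nonincreasing, then
\[
\cE(\bn)\asymp\frac1{n_1^p+\dots+n_m^p}.
\]
\end{cor}

\begin{cor}\label{cor:Equal}
For every division of $n$ iterations into $m$ stages we have $\cE(\bn)\lesssim m^{p-1}n^{-p}$. If the stage lengths differ by at most one, then $\cE(\bn)\asymp m^{p-1}n^{-p}$. In particular, $\cE(1,\dots,1)\asymp1/n$.
\end{cor}

\begin{cor}\label{cor:General}
For every $\bn$ we have $W\le V\lesssim W\log(2\max_in_i)$ and
\[
\frac1{V\,(\log\log(m+15))^5}\lesssim\cE(\bn)\lesssim\frac1V.
\]
\end{cor}

\section{Examples}\label{sec:Examples}

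\begin{expl}[Polynomially growing stages]
Fix $\gamma\ge0$ and let $n_i:=\lceil i^\gamma\rceil$. Then $n$ is of order $m^{\gamma+1}$ and $W$ is of order $m^{\gamma p+1}$. By Corollary \ref{cor:Monotone}, the optimal error is of order $n^{-(\gamma p+1)/(\gamma+1)}$. Hence every exponent in $[1,p[$ is the optimal exponent for some pattern of enlargements.
\end{expl}

\begin{expl}[The order of the stages matters]\label{ex:Ruler}
Let $m:=2^d-1$, where $d\ge2$. Let $2^{\nu(i)}$ be the largest power of $2$ that divides $i$, and let $n_i:=\lceil2^{\nu(i)/p}\rceil$. Each $\nu\in\{0,\dots,d-1\}$ occurs $2^{d-1-\nu}$ times, so $n\asymp2^d$ and $W\asymp d\,2^d$. The numbers $\theta_i:=i2^{-d}$ and $r_i:=2^{\nu(i)-d}$ form a packing, because $j-i$ is a multiple of $2^{\min\{\nu(i),\nu(j)\}}$. Therefore
\[
\sqrt V\ge\sum_{\nu=0}^{d-1}2^{d-1-\nu}\,2^{\nu/2}\,2^{(\nu-d)/2}=d\,2^{d/2-1}.
\]
If $\bn^\uparrow$ is the nondecreasing rearrangement of $\bn$, then Theorem \ref{thm:Main} and Corollary \ref{cor:Monotone} give
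\[
\cE(\bn)\lesssim\frac1{n\log^2n},\qquad\cE(\bn^\uparrow)\asymp\frac1{n\log n}.
\]
Thus Corollary \ref{cor:Monotone} fails without a hypothesis on the order of the stages. By Corollary \ref{cor:General}, the ratio $\log n$ is the largest that a rearrangement can produce, up to a factor $(\log\log n)^5$.
\end{expl}

\begin{expl}[An infinite telescopic sequence]
Suppose, as in \cite{RRD}, that $\bigcup_{i=1}^\infty S_i=C$ and that $\xm\in S_{i_0}$ for an unknown $i_0$. Suppose also that $g$ is proper on $S_1$ and that \eqref{eq:Smooth} holds on $S_i$ with a constant $L_i$. In stage $i$ use $L=L_i$ and the schedule $\pi_i$ from \eqref{eq:pi} below, and let $z_i$ be the last iterate of this stage, with $z_0:=x_0$. Inequality \eqref{eq:Silver}, applied to $F/L_i$ with $u=\xm$, shows that $\|z_i-\xm\|\le\|z_{i-1}-\xm\|$ for $i\ge i_0$, and that
\[
F(z_m)-F(\xm)\le\frac{L_m\|z_{i_0-1}-\xm\|^2}{2\rho^{m-1}}=O(L_mn^{-p}),\qquad m\ge i_0 .
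\]
For the problem $f(x)=\frac1r\|Ax-c\|_r^r$, $g(x)=\lambda\|x\|_1$, $r\ge2$, of \cite[Section 3]{RRD}, the cubes $S_i=[-i,i]^d$ give $L_i=O(i^{r-2})$. The error at the ends of the stages is then $O(n^{-p}\log^{r-2}n)$.
\end{expl}

\section{Proofs}\label{sec:Proofs}
The first lemma collects the facts about packings that we need. It is proved in Section \ref{sec:Appendix}.

\begin{lem}\label{lem:Packing}
Let $q\in[9/19,1/2]$.
\begin{enumerate}[(i)]
\item Every packing satisfies $\sum_ir_i^{1-q}\le1+m^q/q$.
\item $W\le V_q\le V\,(2+\log m)^{(1-2q)/q}$.
\item $V\lesssim W\log(2\max_in_i)$, and if $\bn$ is monotone, then $V_q\lesssim W$.
\end{enumerate}
\end{lem}

\subsection{The upper bound}
After dividing $f$ and $g$ by $L$, we may assume throughout this subsection that $L=1$. If $S$ is one of the sets $S_i$, let $g_S$ be equal to $g$ on $S$ and to $\infty$ elsewhere, and let
\[
\sigma(y):=\inf\{\|v\|:v\in f'(y)+\partial g_S(y)\}.
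\]
A step of size $t$ over $S$ leads from $y$ to $y^+$ if and only if $(y-y^+)/t-f'(y)\in\partial g_S(y^+)$. Define schedules $\pi_j$ by
\begin{equation}\label{eq:pi}
\pi_1:=(1),\qquad\pi_{j+1}:=(\pi_j,\rho^{j-2},\pi_j).
\end{equation}
The schedule $\pi_j$ has length $2^j-1$ and mass $\rho^{j-1}$.

\begin{lem}\label{lem:Silver}
Let $u\in\dom g_S$, and let all the steps be taken over $S$.
\begin{enumerate}[(i)]
\item If $\sigma(y)<\infty$ and a step of any size $t>0$ leads from $y$ to $y^+$, then
\begin{equation}\label{eq:Long}
t(F(y)-F(u))+\tfrac12\|y^+-u\|^2\le\tfrac12\|y-u\|^2+\tfrac12t^2\sigma(y)^2.
\end{equation}
\item If $\pi_j$ leads from $x\in S$ to $z$ and $\alpha:=\rho^{j-1}$, then
\begin{equation}\label{eq:Silver}
\alpha(F(z)-F(u))+\tfrac12\alpha^2\sigma(z)^2+\tfrac12\|z-u\|^2\le\tfrac12\|x-u\|^2.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $v\in f'(y)+\partial g_S(y)$. We add the subgradient inequalities
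\begin{align*}
f(u)&\ge f(y)+\langle f'(y),u-y\rangle,\\
g(u)&\ge g(y^+)+\langle(y-y^+)/t-f'(y),u-y^+\rangle,\\
g(y^+)&\ge g(y)+\langle v-f'(y),y^+-y\rangle
\end{align*}
and multiply by $t$. This gives
\[
t(F(u)-F(y))\ge\tfrac12\|y^+-u\|^2-\tfrac12\|y-u\|^2+\tfrac12\|y^+-y\|^2+t\langle v,y^+-y\rangle.
\]
The sum of the last two terms is at least $-\frac12t^2\|v\|^2$, and \eqref{eq:Long} follows.

(ii) Let $j=1$ and $e:=f'(x)-f'(z)$. Then $v:=x-z-e$ belongs to $f'(z)+\partial g_S(z)$. We add \eqref{eq:Smooth} to the first two subgradient inequalities above, written for $y=x$, $y^+=z$ and $t=1$. The result is
\begin{align*}
F(u)-F(z)&\ge\langle x-z,u-z\rangle-\langle e,x-z\rangle+\tfrac12\|e\|^2\\
&=\tfrac12\|z-u\|^2-\tfrac12\|x-u\|^2+\tfrac12\|v\|^2,
\end{align*}
which implies \eqref{eq:Silver}.

Assume now that \eqref{eq:Silver} holds for $\pi_j$, whose mass is $\alpha$. The middle step of $\pi_{j+1}$ has size $\eta\alpha$, where $\eta:=1/\rho=\sqrt2-1$. Suppose that $\pi_{j+1}$ leads from $x$ to $z$ and that its first copy of $\pi_j$ ends at $y$. Put $\Delta:=\alpha(F(y)-F(z))$, $s_y:=\alpha^2\sigma(y)^2$ and $s_z:=\alpha^2\sigma(z)^2$. By \eqref{eq:Long} and the inequality for the second copy,
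\begin{equation}\label{eq:SecondHalf}
\eta\alpha(F(y)-F(u))+\alpha(F(z)-F(u))+\tfrac12(s_z-\eta^2s_y)+\tfrac12\|z-u\|^2\le\tfrac12\|y-u\|^2.
\end{equation}
Adding the cases $u=y$ and $u=z$ gives $(1-\eta)\Delta\ge s_z-\eta^2s_y$. Since $(1+\eta)/(1-\eta)=\rho$, it follows that $(1+\eta)\Delta\ge\rho s_z-\eta s_y$. Adding \eqref{eq:SecondHalf} to the inequality for the first copy gives
\[
\rho\alpha(F(z)-F(u))+\bigl[(1+\eta)\Delta+\tfrac12(1-\eta^2)s_y+\tfrac12s_z\bigr]+\tfrac12\|z-u\|^2\le\tfrac12\|x-u\|^2.
\]
As $\frac12(1-\eta^2)=\eta$, the bracket is at least $(\rho+\frac12)s_z=\frac12(\rho\alpha)^2\sigma(z)^2$, as required.
\end{proof}

A \emph{run} is a list of consecutive iterations, possibly from several stages, together with their step sizes. Consider a run of mass $A$ whose first set is $S$. We call it \emph{safe} if, for every problem and whenever the run leads from $x\in S$ to $z$,
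\begin{equation}\label{eq:Safe}
A(F(z)-F(u))+\tfrac12\|z-u\|^2\le\tfrac12\|x-u\|^2,\qquad u\in\dom g_S.
\end{equation}
The empty run is regarded as safe. For a single short step, \eqref{eq:Safe} is the inequality of \cite[Lemma 2.3]{BT} and \cite[Lemma 8.6]{RRD}. By Lemma \ref{lem:Silver}, the schedule $\pi_j$ is safe when it is used within one stage.

\begin{lem}\label{lem:Join}\
\begin{enumerate}[(i)]
\item A safe run followed by a safe run is safe.
\item Consider a safe run of mass $A_1>0$, followed by $\pi_j$ and one step of size $t$, both within one stage, and then by a safe run of mass $A_2>0$. Let $\alpha:=\rho^{j-1}$. If $t=\frac12\sqrt{\alpha\min\{A_1,A_2\}}$, then the whole run is safe.
\end{enumerate}
\end{lem}

\begin{proof}
Since the sets increase, an iterate may serve as the point $u$ in every later run.

(i) We may assume that both runs are nonempty. Let them end at $y$ and $z$. Inequality \eqref{eq:Safe} for the second run, with $u=y$, gives $F(z)\le F(y)$. It remains to add the inequalities of the two runs.

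(ii) Suppose that the first run leads from $x$ to $y_0$, that $\pi_j$ ends at $y$, and that the last run ends at $z$. Write $\sigma:=\sigma(y)$ and $T:=A_1+\alpha+t+A_2$. Adding the cases $u=y_0$ and $u=y$ of \eqref{eq:Silver} gives the first inequality below. Adding \eqref{eq:Long} and the inequality of the last run, both with $u=y$, gives the second:
\begin{equation}\label{eq:TwoFacts}
F(y_0)-F(y)\ge\alpha\sigma^2,\qquad F(z)-F(y)\le\frac{t^2\sigma^2}{2A_2}.
\end{equation}
For a general $u$, the sum of the inequalities of the four parts is
\[
T(F(z)-F(u))+D+\tfrac12\|z-u\|^2\le\tfrac12\|x-u\|^2,
\]
where, by \eqref{eq:TwoFacts},
\begin{align*}
D&:=A_1(F(y_0)-F(y))+(T-A_2)(F(y)-F(z))+\tfrac12(\alpha^2-t^2)\sigma^2\\
&\ge\frac{\sigma^2}{2A_2}\bigl(\alpha A_2(2A_1+\alpha)-Tt^2\bigr).
\end{align*}
Let $M:=\min\{A_1,A_2\}$. Since $T\le2(A_1+A_2+\alpha)$ and $M(A_1+A_2)\le2A_1A_2$, we have $Tt^2\le\frac12\alpha M(A_1+A_2+\alpha)\le\frac12\alpha A_2(2A_1+\alpha)$. Hence $D\ge0$.
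\end{proof}

\begin{proof}[{\bf Proof of the upper bound in Theorem \ref{thm:Main}}]
Take a packing at which $V$ is attained, and put $\theta_0:=-1$, $\theta_{m+1}:=2$ and $r_0:=r_{m+1}:=1$. Then \eqref{eq:Packing} continues to hold. If $n_i\ge2$, let $j_i:=\lfloor\log_2n_i\rfloor$ and $\alpha_i:=\rho^{j_i-1}\ge a_i/\rho^2$. If $n_i=1$, let $\alpha_i:=0$.

Suppose that $0\le l<l'\le m+1$ and that $r_i\le\min\{r_l,r_{l'}\}$ whenever $l<i<l'$. We show, by induction on $l'-l$, that the stages strictly between $l$ and $l'$ can be made into a safe run whose mass $T$ satisfies
\begin{equation}\label{eq:Induction}
T\ge l'-l-1,\qquad\sum_{l<i<l'}\sqrt{\alpha_ir_i}\le4\sqrt{T(\theta_{l'}-\theta_l)}.
\end{equation}
If $l'=l+1$, then the run is empty. Otherwise, choose $i$ strictly between $l$ and $l'$ with the largest $r_i$. The induction hypothesis applies to $(l,i)$ and to $(i,l')$, and gives safe runs of masses $T_1$ and $T_2$.

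If $n_i=1$, let stage $i$ consist of a step of size $1$. If $n_i\ge2$, let it consist of $n_i-2^{j_i}$ steps of size $1$, then $\pi_{j_i}$, and then one more step. When $T_1T_2=0$, this last step has size $1$. When $T_1T_2>0$, it is the step of Lemma \ref{lem:Join}(ii), with the initial unit steps counted as part of the preceding run. In all cases Lemma \ref{lem:Join} shows that the combined run is safe. Its mass satisfies $T\ge T_1+T_2+1$ and
\[
T\ge T_1+T_2+\alpha_i+\tfrac12\sqrt{\alpha_i\min\{T_1,T_2\}}.
\]
Suppose that $T_1\le T_2$; the other case is symmetric. Then $T\ge(\sqrt{T_1}+\frac14\sqrt{\alpha_i})^2+T_2$, and $r_i\le\theta_i-\theta_l$ by \eqref{eq:Packing}. By the Cauchy--Schwarz inequality, the sum in \eqref{eq:Induction} is at most
\[
4\bigl(\sqrt{T_1}+\tfrac14\sqrt{\alpha_i}\bigr)\sqrt{\theta_i-\theta_l}+4\sqrt{T_2}\sqrt{\theta_{l'}-\theta_i}\le4\sqrt{T(\theta_{l'}-\theta_l)}.
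\]
This completes the induction.

Now take $l=0$ and $l'=m+1$. We estimate the stages of length one by Lemma \ref{lem:Packing}(i) and use $T\ge m$. This gives $\sqrt V\le4\rho\sqrt{3T}+1+2\sqrt m\le20\sqrt T$. Inequality \eqref{eq:Safe} with $u=\xm$ now yields $\cR(h)\le1/(2T)\le200/V$.
\end{proof}

\subsection{A single stage}
We next show that a stage of length $N$ whose mass is much larger than $N^p$ can turn a small function value into a large displacement.

\begin{defin}
A \emph{probe} for a schedule is a $1$-smooth and $(1/\kappa)$-strongly convex function $\phi$ on a Euclidean space, with $\min\phi=0<\phi(0)$. We call $\kappa\ge1$ its \emph{condition number}. Its \emph{endpoint} $\xi$ is the last iterate of unconstrained gradient descent on $\phi$, started at $0$ and using this schedule. Its \emph{gain} is $\|\xi\|^2/\phi(0)$.
\end{defin}

Replacing $\phi$ by $s^2\phi(\cdot/s)$, $s>0$, changes neither the condition number nor the gain. Hence we may prescribe the value $\phi(0)$.

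\begin{lem}\label{lem:Probe}
There are absolute constants $K_0\ge3$ and $c_2>0$ such that every schedule $h$ of length $N$ and mass $T$ with $K:=T/N^p\ge K_0$ has a probe with condition number at most $TK^{-1/2}$ and gain at least $c_2TK/\log^5K$.
\end{lem}

\begin{proof}
Choose $j$ with $N<2^{j-1}\le2N$ and let $\kappa:=\rho^{j-1}$, so that $N^p<\kappa\le\rho N^p$. Let $\nu:=\lceil2\log_2K\rceil+2$ and $Q:=c_1(4\nu+5)$. Then $1\le Q\lesssim\log K$. We take $K_0$ so large that $64Q^3\kappa\le TK^{-1/2}$ whenever $K\ge K_0$.

\emph{Case 1: $\sum_k\min\{h_k,\kappa\}>Q\kappa$.} Consider the schedule which consists of $\nu+1$ copies of $\pi_j$ followed by $h$. Its length is at most $(4\nu+5)N\le(4\nu+5)\kappa^{1/p}$. Hence it violates \eqref{eq:JH}, and therefore also \eqref{eq:Contractive}. Thus there are a $1$-smooth and $(1/\kappa)$-strongly convex $\phi$ with $\min\phi=\phi(y_*)=0$, and a starting point at distance $1$ from $y_*$, for which the last iterate $z$ satisfies $\|z-y_*\|^2\ge1/2$.

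Let $y$ be the iterate at which $h$ begins. By \eqref{eq:Silver} with $u=y_*$ and $\alpha=\kappa$, and by strong convexity, each copy of $\pi_j$ at least halves the squared distance to $y_*$. The same inequality for the last copy gives
\[
\phi(y)\le\frac{2^{-\nu}}{2\kappa},\qquad\|y-y_*\|^2\le2^{-\nu-1}\le\frac18.
\]
Hence $\|z-y\|^2\ge1/8$, and in particular $\phi(y)>0$. The function $\phi(y+\cdot)$ is a probe for $h$. Its condition number is $\kappa$ and its gain is at least $2^{\nu-2}\kappa\ge K^2N^p=TK$.

\emph{Case 2: $\sum_k\min\{h_k,\kappa\}\le Q\kappa$.} The steps smaller than $\kappa$ have total mass at most $Q\kappa\le T/2$, and there are at most $Q$ other steps. Hence the polynomial $P(\lambda):=\prod_{h_k\ge\kappa}(1-\lambda h_k)$ has degree at most $Q$ and satisfies $|P'(0)|\ge T/2$. Let $\Lambda:=1/(2Q\kappa)$ and $M:=\max_{[0,\Lambda]}|P|$. By \eqref{eq:Markov} we have $|P'|\le2Q^2M/\Lambda$ on $[0,\Lambda]$. It follows that $M\ge T\Lambda/(4Q^2)$, and also that $|P(\lambda)|\ge M/2$ for some $\lambda\in[\Lambda/(4Q^2),\Lambda]$. For this $\lambda$ we have $\prod_{h_k<\kappa}(1-\lambda h_k)\ge1-\lambda Q\kappa\ge1/2$. Therefore the number $\Pi:=\prod_k(1-\lambda h_k)$ satisfies
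\[
|\Pi|\ge\frac M4\ge\frac{T}{32Q^3\kappa}\ge2.
\]
The probe $\phi(y):=\frac\lambda2(y+1)^2$ on $\R$ has condition number $1/\lambda\le8Q^3\kappa$ and endpoint $\Pi-1$. Its gain is
\[
\frac{2(\Pi-1)^2}{\lambda}\ge\frac{\Pi^2}{2\Lambda}\ge\frac{T^2}{1024\,Q^5\kappa}\gtrsim\frac{TK}{\log^5K}.\qedhere
\]
\end{proof}

\subsection{Joining the stages}
From now on $h$ is an arbitrary schedule of length $n$, the mass of stage $i$ is denoted by $T_i$, and $T:=\sum_iT_i$. Consider the iteration
\begin{equation}\label{eq:PG}
x_k=P_{S_i}\bigl(x_{k-1}-h_kf'(x_{k-1})\bigr)\qquad(k\text{ in stage }i),
\end{equation}
where $P_{S_i}$ is the orthogonal projection onto $S_i$. Let $\Phi$ be the supremum of $f(x_n)$ over all convex and $11$-smooth functions $f$ on Euclidean spaces with $\min f=f(0)=0$, all subspaces $S_1\subseteq\dots\subseteq S_m$, and all unit vectors $x_0\in S_1$. Since \eqref{eq:PG} is Algorithm \ref{alg:Main} with $g=0$, $L=11$ and the schedule $11h$, we have
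\begin{equation}\label{eq:PhiR}
\cR(11h)\ge\Phi/11 .
\end{equation}

In the next construction each probe receives two groups of variables. They are frozen before its stage, tied to each other during its stage, and independent afterwards. When the tie is released, the second group retains the displacement produced by the probe, whatever happens later to the first group. This displacement then keeps the next probe active.

\begin{prop}\label{prop:Relay}
Let $s\ge0$ and $1\le i_1<\dots<i_s\le m$. Suppose that, for each $j$, the schedule of stage $i_j$ has a probe with gain $G_j>0$ and condition number $\kappa_j$. Put $i_0:=0$, $i_{s+1}:=m$, $\kappa_0:=1$ and
\[
\tau_j:=\kappa_j+\sum_{i_j<i\le i_{j+1}}T_i,\qquad0\le j\le s.
\]
Then
\begin{equation}\label{eq:Relay}
\Phi\ge\frac{G_1\cdots G_s}{72^{s+1}\,\tau_0\tau_1\cdots\tau_s}.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the scales.} Denote the probes by $\phi_j:E_j\to\R$. Let $E_0:=\R$ and $\xi_0:=1$. Given $\xi_j$, put $\varepsilon_j:=\|\xi_j\|^2/(18\tau_j)$. If $j<s$, rescale $\phi_{j+1}$ so that $\phi_{j+1}(0)=\varepsilon_j/4$, and let $\xi_{j+1}$ be its endpoint. Then
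\begin{equation}\label{eq:Scales}
\|\xi_{j+1}\|^2=\frac{G_{j+1}}{72\tau_j}\|\xi_j\|^2.
\end{equation}
The linear functional $\ell_j(u):=3\langle\xi_j,u\rangle/\|\xi_j\|^2$ on $E_j$ satisfies
\begin{equation}\label{eq:ell}
\ell_j(\xi_j)=3,\qquad\varepsilon_j\|\ell_j\|^2=\frac1{2\tau_j}\le\frac12.
\end{equation}

\emph{Step 2: the function and the sets.} Let $\Theta$ be the one-sided Huber function, defined by $\Theta(0)=0$ and $\Theta'(t)=\min\{1,\max\{0,t\}\}$. It is nonnegative, nondecreasing and convex, and $\Theta(t)=t-\frac12$ for $t\ge1$. For $1\le j\le s$ define, on $E_j$,
\[
\zeta_j:=\varepsilon_j\,\Theta\circ\Theta\circ\ell_j,\qquad\chi_j:=2\phi_j-2\phi_j(0)-\zeta_j.
\]
Since $\Theta\circ\Theta$ is convex and $2$-smooth, \eqref{eq:ell} shows that $\zeta_j$ is convex and $(1/\tau_j)$-smooth. As $\tau_j\ge\kappa_j$, the strong convexity of $\phi_j$ implies that $\chi_j$ is convex. The function $\|\cdot\|^2-\chi_j$ is also convex, so $\chi_j$ is $2$-smooth. Both $\zeta_j$ and its gradient vanish at $0$. Hence, if $y_*$ is the minimizer of $\phi_j$, then
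\[
\zeta_j(y)\le\frac{\|y\|^2}{2\kappa_j}\le\frac{\|y-y_*\|^2+\|y_*\|^2}{\kappa_j}\le2\phi_j(y)+2\phi_j(0).
\]
Consequently,
\begin{equation}\label{eq:chi}
\chi_j(0)=0,\qquad\chi_j\ge-4\phi_j(0)=-\varepsilon_{j-1}.
\end{equation}

Let $X:=E_0\times\prod_{j=1}^s(E_j\times E_j)$, with points $x=(u_0,(y_1,u_1),\dots,(y_s,u_s))$. Define
\[
f(x):=\sum_{j=0}^s\varepsilon_j\Theta(\omega_j),\qquad\omega_j:=\Theta(\ell_j(u_j))+\frac{\chi_{j+1}(y_{j+1})}{\varepsilon_j},
\]
where the last fraction is omitted when $j=s$. The function $f$ is convex and nonnegative, and $f(0)=0$. Let $S_i$ be the subspace defined by the following conditions, for $1\le j\le s$:
\[
y_j=u_j=0\quad\text{if } i<i_j,\qquad y_j=u_j\quad\text{if } i=i_j.
\]
No condition is imposed on $(y_j,u_j)$ if $i>i_j$. These subspaces increase with $i$. Let $x_0:=(1,0,\dots,0)\in S_1$.

\emph{Step 3: $f$ is $11$-smooth.} The summands of $f$ depend on disjoint groups of variables, so it suffices to consider one of them. Its gradient $\Theta'(\omega_j)\,\varepsilon_j\omega_j'$ is locally Lipschitz continuous. The factor $\Theta'(\omega_j)$ lies in $[0,1]$ and is locally constant where $\omega_j>1$. The factor $\varepsilon_j\omega_j'$ is $2$-Lipschitz continuous. At a point where $\omega_j\le1$ and $j<s$ we have $\chi_{j+1}\le\varepsilon_j$. Since $\chi_{j+1}$ is $2$-smooth, \eqref{eq:chi} gives
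\[
\|\chi_{j+1}'\|^2\le4(\chi_{j+1}-\inf\chi_{j+1})\le8\varepsilon_j
\]
at this point. Thus $\varepsilon_j\|\omega_j'\|^2\le\frac12+8$ wherever $\omega_j\le1$, and this is also true for $j=s$. By the product rule, the derivative of the gradient along any line, traversed at unit speed, has norm at most $2+\frac12+8\le11$ almost everywhere.

\emph{Step 4: the trajectory.} We show by induction on $j$ that $u_j=\xi_j$ at the end of stage $i_j$. For $j=0$ this refers to the initial point, where it is true. Assume it for some $j\le s$.

In the stages $i_j<i\le i_{j+1}$ the variable $u_j$ is unconstrained. The partial gradient of $f$ with respect to $u_j$ is $\varepsilon_j\ell_j'$ multiplied by a number in $[0,1]$. By \eqref{eq:ell}, step $k$ decreases $\ell_j(u_j)$ by at most $h_k/(2\tau_j)$. Hence, from the end of stage $i_j$ to the end of stage $i_{j+1}$,
\begin{equation}\label{eq:Charged}
\ell_j(u_j)\ge\tfrac52,\qquad\Theta(\ell_j(u_j))\ge2.
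\end{equation}

Let $j<s$, and consider a point at which the gradient is evaluated during stage $i_{j+1}$. At this point $y_{j+1}=u_{j+1}=:\xi$, and $\xi=0$ at the first such point. By \eqref{eq:Charged} and \eqref{eq:chi} we have $\omega_j\ge1$, so the partial gradient with respect to $y_{j+1}$ is $\chi_{j+1}'(\xi)$. The variable $y_{j+2}$, if present, is still zero, so the partial gradient with respect to $u_{j+1}$ is $\zeta_{j+1}'(\xi)$. The projection onto the diagonal of $E_{j+1}\times E_{j+1}$ averages the two components. Therefore \eqref{eq:PG} replaces $\xi$ by
\[
\xi-\tfrac12h_k\bigl(\chi_{j+1}'(\xi)+\zeta_{j+1}'(\xi)\bigr)=\xi-h_k\phi_{j+1}'(\xi).
\]
Thus $u_{j+1}=\xi_{j+1}$ at the end of the stage, and the induction is complete.Finally, \eqref{eq:Charged} with $j=s$ gives $f(x_n)\ge\varepsilon_s\Theta(2)\ge\|\xi_s\|^2/(18\tau_s)$. Together with \eqref{eq:Scales}, this proves \eqref{eq:Relay}.
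\end{proof}

\subsection{The lower bound}
It remains to choose the stages to which Proposition \ref{prop:Relay} is applied.

\begin{proof}[{\bf Proof of the lower bound in Theorem \ref{thm:Main}}]
Let $\beta:=q/(1-q)\in[9/10,1[$. Then $1-q=1/(1+\beta)$ and $1-\beta\ge1-2q$. Put $\Gamma:=c_3(1-\beta)^{-5}$, where $c_3\ge K_0$ is a large absolute constant. Since $h$ is arbitrary, \eqref{eq:PhiR} shows that it suffices to prove
\begin{equation}\label{eq:Goal}
\Phi\gtrsim\frac1{\Gamma V_q}=\frac ZT,\qquad\text{where } Z:=\frac T{\Gamma V_q}.
\end{equation}

Call stage $i$ \emph{heavy} if $T_i\ge\Gamma a_i$. For each heavy stage take a probe from Lemma \ref{lem:Probe}, with gain $G(i)$ and condition number $\kappa(i)\le T_i$. We have
\[
\log^5K\le\Bigl(\frac5{1-\beta}\Bigr)^5K^{1-\beta}\quad(K\ge1),\qquad\Gamma^\beta\ge\frac{c_3^{9/10}}{e^2(1-\beta)^5},
\]
where the second inequality uses $t^{5t}\ge e^{-2}$ for $t>0$. Hence $c_3$ can be chosen so that every heavy stage satisfies
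\begin{equation}\label{eq:Gain}
G(i)\ge288\,T_i\Bigl(\frac{T_i}{\Gamma a_i}\Bigr)^\beta.
\end{equation}

Proposition \ref{prop:Relay} with $s=0$ gives
\begin{equation}\label{eq:Empty}
\Phi\ge\frac1{72(1+T)}.
\end{equation}
As $\Gamma V_q\ge1$, this proves \eqref{eq:Goal} if $Z\le4^5$. Assume from now on that $Z>4^5$. The stages that are not heavy have total mass at most $\Gamma W\le T/Z$. List the heavy stages as $j(1),\dots,j(H)$ in nonincreasing order of mass, and let
\[
\delta:=\frac1T\sum_{t=2}^HT_{j(t)}.
\]

\emph{Case 1: $\delta\le Z^{-1/5}$.} Let $i:=j(1)$. All the other stages together have mass at most $2TZ^{-1/5}\le T/2$. Hence $T_i\ge T/2$ and $T_i/a_i\ge\Gamma Z/2\ge Z$. By \eqref{eq:Gain} and Lemma \ref{lem:Probe}, we have $G(i)\gtrsim TZ^\beta$ and $\kappa(i)\le TZ^{-1/2}$. We apply Proposition \ref{prop:Relay} to this stage alone. Here $\tau_0\le2T$ and $\tau_1\le3TZ^{-1/5}$, so $\Phi\gtrsim Z^{\beta+1/5}/T\ge Z/T$.

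\emph{Case 2: $\delta>Z^{-1/5}$.} In this case $H\ge2$. We place each stage at its midpoint,
\[
\theta_i:=\frac1T\Bigl(T_1+\dots+T_{i-1}+\frac{T_i}2\Bigr).
\]
Let $r_{j(t)}$ be the distance from $\theta_{j(t)}$ to the set $\{0,1,\theta_{j(1)},\dots,\theta_{j(t-1)}\}$, and let $r_i:=0$ if stage $i$ is not heavy. This is a packing.

Fix $s\in\{1,\dots,H\}$ and apply Proposition \ref{prop:Relay} to the stages $j(1),\dots,j(s)$, arranged in chronological order. Their midpoints cut $[0,1]$ into intervals of lengths $\lambda_0,\dots,\lambda_s$. Since $1\le\kappa(i)\le T_i$ for every heavy stage, we have $\tau_l\le4T\lambda_l$ for $0\le l\le s$. Now insert the midpoints in the order $j(1),j(2),\dots$. Cutting an interval into parts of lengths $\lambda'$ and $\lambda''$ multiplies the product of all the lengths by $\lambda'\lambda''/(\lambda'+\lambda'')\le\min\{\lambda',\lambda''\}$. Hence $\lambda_0\cdots\lambda_s\le r_{j(1)}\cdots r_{j(s)}$. By \eqref{eq:Relay} and \eqref{eq:Gain},
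\begin{equation}\label{eq:Partial}
\sum_{t=1}^s\log\gamma_t\le\Psi:=\log(288\,T\Phi),\qquad\gamma_t:=\frac{T_{j(t)}^{1+\beta}}{(\Gamma a_{j(t)})^\beta\,Tr_{j(t)}}.
\end{equation}
Moreover, $\Psi\ge0$ by \eqref{eq:Empty}. On the other hand, the definition of $V_q$ gives
\begin{equation}\label{eq:Moment}
\sum_{t=1}^H\frac{T_{j(t)}}T\gamma_t^{-(1-q)}=\Bigl(\frac\Gamma T\Bigr)^q\sum_{i=1}^ma_i^qr_i^{1-q}\le Z^{-q}.
\end{equation}

Let $w_t:=\min\{T_{j(t)},T_{j(2)}\}/T$ and $w:=\sum_tw_t$. These weights are nonincreasing and satisfy $w\ge2w_1$ and $w\ge\delta$. Since \eqref{eq:Partial} holds for every $s$, summation by parts gives
\[
\sum_{t=1}^Hw_t\log\gamma_t\le w_1\Psi\le\frac{w\Psi}2.
\]
By the concavity of the logarithm and \eqref{eq:Moment},
\[
-(1-q)\sum_{t=1}^H\frac{w_t}w\log\gamma_t\le\log\frac{Z^{-q}}w\le\Bigl(\frac15-q\Bigr)\log Z.
\]
These two inequalities imply that
\[
\frac\Psi2\ge\Bigl(\beta-\frac{1+\beta}5\Bigr)\log Z\ge\frac12\log Z.
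\]
Thus $288\,T\Phi\ge Z$, which proves \eqref{eq:Goal}. All the problems used in the definition of $\Phi$ have the special form described in the theorem.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:Monotone}}]
Take $q=9/19$ in \eqref{eq:Main}. By Lemma \ref{lem:Packing}, we have $V\ge W$ and $V_q\lesssim W$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:Equal}}]
By convexity, $V\ge W\ge m(n/m)^p$, which gives the upper bound. If the stage lengths differ by at most one, then $a_i\le(2n/m)^p$ for all $i$, so $V_q\lesssim m(n/m)^p$ by Lemma \ref{lem:Packing}(i). Now take $q=9/19$ in \eqref{eq:Main}.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:General}}]
The bounds on $V$ are part of Lemma \ref{lem:Packing}. Define $q$ by $1-2q=1/(19\log\log(m+15))$. Then $q\in[9/19,1/2[$ and $(2+\log m)^{(1-2q)/q}\lesssim1$. Hence $V_q\lesssim V$ by Lemma \ref{lem:Packing}(ii), and \eqref{eq:Main} gives the assertion.
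\end{proof}

\section{Conclusions}\label{sec:Conclusions}
Enlarging the feasible set has a cost which cannot be seen at the rate $1/n$. For monotone stage lengths, the best that predetermined step sizes can do is, up to a constant, to accelerate each stage separately. A user of TEPROG who wants the silver rate should therefore enlarge the set rarely, for example after stages of doubling length. For other patterns, cooperation between stages can gain a logarithmic factor and essentially no more.

Three questions remain open. First, we expect that $\cE(\bn)\asymp1/V$ for all $\bn$. The factor $(\log\log m)^5$ in Corollary \ref{cor:General} comes only from the factor $\log^5K$ in Lemma \ref{lem:Probe}. Second, our sets are chosen together with the objective, and a special family, such as concentric balls, might allow a better rate. Third, our lower bounds concern the last iterate under predetermined step sizes. Adaptive rules can beat the silver rate in unconstrained problems \cite{Adaptive}, and we do not know what they can achieve when the set grows at every iteration.

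\section{Appendix}\label{sec:Appendix}

\begin{proof}[{\bf Proof of the claim in Remark \ref{rem:Local}}]
Let $x,z\in S_m$ and $w:=x-(f'(x)-f'(z))/L$. Then $\|w-x\|\le\|x-z\|$, so $f'$ is $L$-Lipschitz continuous on the segment $[x,w]$. Therefore
\[
f(z)+\langle f'(z),w-z\rangle\le f(w)\le f(x)+\langle f'(x),w-x\rangle+\tfrac L2\|w-x\|^2.
\]
Substituting the value of $w$ gives \eqref{eq:Smooth}.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:Packing}}]
Fix a packing and a nonempty set $I$ of indices, and let $\Delta(I):=\theta_{\max I}-\theta_{\min I}\le1$. Suppose that $t\ge2$ and that the $t$-th largest radius in $I$ equals $r$. Then $t$ of the points indexed by $I$ have mutual distances at least $r$, so $r\le\Delta(I)/(t-1)$. Summing over $t$, we obtain
\begin{equation}\label{eq:Count}
\sum_{i\in I}r_i^{1-q}\le1+\frac1q|I|^q\Delta(I)^{1-q},\qquad\sum_{i=1}^mr_i\le2+\log m.
\end{equation}
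This proves (i).

The packing $r_i:=a_i/W$, $\theta_i:=r_1+\dots+r_i$ shows that $V_q\ge W$. For any packing, H\"older's inequality gives
\[
\sum_ia_i^qr_i^{1-q}\le\Bigl(\sum_i\sqrt{a_ir_i}\Bigr)^{2q}\Bigl(\sum_ir_i\Bigr)^{1-2q}.
\]
Together with \eqref{eq:Count}, this proves (ii).

For (iii), consider the nonempty classes $I_\nu:=\{i:2^\nu\le a_i<2^{\nu+1}\}$. They satisfy $\sum_\nu2^\nu|I_\nu|\le W$. By \eqref{eq:Count}, summation of a geometric series and H\"older's inequality,
\[
\sum_ia_i^qr_i^{1-q}\lesssim\sum_\nu2^{\nu q}+\sum_\nu(2^\nu|I_\nu|)^q\Delta(I_\nu)^{1-q}\lesssim W^q+W^q\Bigl(\sum_\nu\Delta(I_\nu)\Bigr)^{1-q}.
\]
If $\bn$ is monotone, then the classes are disjoint intervals of indices, so $\sum_\nu\Delta(I_\nu)\le1$ and $V_q\lesssim W$. In general there are at most $1+p\log_2\max_in_i$ classes, and the choice $q=1/2$ gives the bound on $V$.
\end{proof}

\begin{thebibliography}{99}

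\bibitem{Adaptive}
\emph{Adaptive gradient descent breaks the silver rate}, preprint, arXiv:2612.38130 (2026).

\bibitem{AP}
J. M. Altschuler and P. A. Parrilo, \emph{Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization}, arXiv:2309.16530 (2023).

\bibitem{BT}
A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci. \textbf{2} (2009), 183--202.

\bibitem{BA}
J. Bok and J. M. Altschuler, \emph{Accelerating proximal gradient descent via silver stepsizes}, Conference on Learning Theory, 2025; arXiv:2412.05497.

\bibitem{BE}
P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}, Springer, New York, 1995.

\bibitem{Drori}
Y. Drori, \emph{On the properties of convex functions over open sets}, arXiv:1812.02419 (2018).

\bibitem{GSW}
B. Grimmer, K. Shu and A. L. Wang, \emph{Composing optimized stepsize schedules for gradient descent}, arXiv:2410.16249 (2024).

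\bibitem{JH}
Y. Jeong and Y. Hong, \emph{Silver rate is sharp for gradient descent}, preprint, arXiv:2611.30100 (2026).

\bibitem{MC}
J. Ma and Y. Chen, \emph{A lower bound for stepsize-based acceleration of gradient descent}, preprint, arXiv:2608.10418 (2026).

\bibitem{RRD}
D. Reem, S. Reich and A. De Pierro, \emph{A telescoping Bregmanian proximal gradient method without the global Lipschitz continuity assumption}, arXiv:1804.10273, version of March 19, 2019.

\bibitem{YL}
Y. Ye and K. Liu, \emph{Silver rate is (almost) optimal for gradient descent}, preprint, arXiv:2609.09152 (2026).

\bibitem{ZJ}
Z. Zhang and R. Jiang, \emph{Accelerated gradient descent by concatenation of stepsize schedules}, arXiv:2410.12395 (2024).

\end{thebibliography}
\end{document}
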